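# The Poisson Floor of the Dynamic Taylor's Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Taylor's law relates the variance of a population to a power of its mean. In the dynamic version of de la Peña, Doukhan and Salhi it reads $\sigma^2=cm^\beta$, where $m$ and $\sigma^2$ are the mean and the long-run variance of a stationary series. The marginal variance of a count is at least $m(1-m)$, so the static exponent cannot exceed 1 at low density. We find how weak the dependence must be for the dynamic exponent to obey the same restriction. Consider count sequences whose dependence coefficients are bounded by a common rate $a(q)$. Under strong mixing, $\sigma^2\ge(1-o(1))m$ as $m\to0$ whenever $\sum a(q)/q<\infty$. If this series diverges and $\inf_q qa(q)>0$, binary sequences attain every value of $\sigma^2$ in $[0,m(1-m)]$. Under $\theta$-weak dependence, the lower bound holds if and only if $qa(q)\to0$. At the critical rate $a(q)=A/q$, the ratio $\sigma^2/m$ stays away from zero at low density if $A$ is small, and can vanish if $A$ is large. For the last statement we prove that the discrete sine process has $\theta(q)=O(1/q)$, uniformly in its density.

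## 1. Introduction

Since Taylor [18], ecologists have compared populations by fitting a power law between variance and mean. The data are usually counts, and this alone restricts the law. A count $X$ with mean $m$ satisfies $X^2\ge X$, so $\operatorname{Var}X\ge m(1-m)$. A rare species is therefore, to first order, at least as variable as a Poisson one. We call this restriction the *Poisson floor*.

De la Peña, Doukhan and Salhi [6] replace the marginal variance of a stationary series by
$$\sigma^2=\sum_{j\in\mathbb Z}\operatorname{Cov}(X_0,X_j),$$
and study the dynamic law $\sigma^2=cm^\beta$ for arbitrary $\beta>0$. Their limit theory for this law assumes more than four moments, and strong mixing or $\theta$-weak dependence at a polynomial rate faster than $q^{-2}$. Its limit variance is proportional to $\sigma^4$, so it is informative only when $\sigma^2>0$.

Negative covariances can cancel the marginal variance, so the dynamic law has no obvious floor. We show that it has one under a common dependence rate $a$, and we determine how far each dependence assumption can be relaxed before the floor disappears.

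| Assumption | $\sigma^2\ge(1-o(1))m$ as $m\to0$ | Every $\sigma^2\in[0,m(1-m)]$ occurs |
|---|---|---|
| $\alpha(q)\le a(q)$ | if $\sum a(q)/q<\infty$ | if $\sum a(q)/q=\infty$ and $\inf qa(q)>0$ |
| $\theta(q)\le a(q)$ | if and only if $qa(q)\to0$ | if $a(q)\ge A_0/q$, with $A_0$ an absolute constant |

No bound on moments of order greater than one is assumed. In the first case, no dynamic exponent $\beta>1$ is possible at low density. In the second, all exponents are possible, and so is $\sigma^2=0$.

Three lines of earlier work are close to ours.

First, rare events in mixing sequences have compound Poisson limits [9]. This describes blocks of length about $1/m$. It does not control $\sigma^2$, for which the block length tends to infinity before $m$ tends to zero. Our main task is to show that the infinitely many scales in between cannot remove variance.

Second, Ibragimov [10] and Bradley [1] proved linear growth of unbounded variances when correlation coefficients are summable along powers of two. Strong mixing does not bound these coefficients. The logarithmic strong mixing condition in the survey [15] is stronger than ours, and comes with the hypothesis $\mathbb E|S_n-\mathbb ES_n|^t\le K(\operatorname{Var}S_n)^{t/2}$ for some $t>2$. These results concern a single sequence and do not compare $\sigma^2$ with $m$.

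Third, counts with $\sigma^2=0$ are called hyperuniform, and the sine process is the standard example [13, 14, 17]. What we add is that hyperuniform counts exist at both thresholds. To our knowledge, neither threshold has been determined before. Later work on Taylor's law, such as [19], concerns inference for its parameters.

Section 2 sets up the block sums. Section 3 proves the lower bounds and Section 4 gives the examples. Section 5 draws the consequences for Taylor exponents. The longer estimates for strong mixing are in the Appendix.

## 2. Normalised block sums

A *count sequence* is a strictly stationary sequence $(X_t)_{t\in\mathbb Z}$ with values in $\{0,1,2,\dots\}$ and mean $m\in(0,\infty)$. Put $S_n=X_1+\dots+X_n$ and
$$\sigma^2=\limsup_{n\to\infty}\frac{\operatorname{Var}S_n}{n}\in[0,\infty].$$
This equals the series of covariances whenever that series converges. In all our examples the limit exists.

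We use the coefficients of [6]. First, $\alpha(q)$ is the supremum of $|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|$ over $A\in\sigma(X_t,t\le0)$ and $B\in\sigma(X_t,t\ge q)$. Second, $\theta(q)$, which comes from [4], is the least number such that
$$|\operatorname{Cov}(f(X_{i_1},\dots,X_{i_u}),g(X_{j_1},\dots,X_{j_v}))|\le v\,\|f\|_\infty\operatorname{Lip}(g)\,\theta(q)$$
whenever all $i_k\le0$ and all $j_k\ge q$. The Lipschitz constant refers to the $\ell^1$ norm. Subtracting $g(0)$ from $g$ shows that every count sequence satisfies
$$\theta(q)\le2m.\tag{1}$$
A *rate* is a positive nonincreasing sequence $a(q)$, $q\ge1$, tending to zero. Constants $C$ are absolute unless stated otherwise.

Let $X'$ be an independent copy of $X$. Define
$$Y_t=\frac{X_t-X_t'}{\sqrt{2m}},\qquad Z_0=0,\quad Z_t-Z_{t-1}=Y_t,\qquad G_n=\frac{Z_n}{\sqrt n}.$$
Then $\mathbb E|Y_0|\le\sqrt{2m}$ and $\limsup\mathbb EG_n^2=\sigma^2/m$. Put
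$$\psi_n(s)=\mathbb Ee^{isS_n},\qquad \varphi_n(t)=\mathbb E\cos(tZ_n)=\big|\psi_n(t/\sqrt{2m})\big|^2,\qquad\gamma_n=1-\varphi_n .$$
Bernstein's device of deleting a short block gives the following bound.

**Lemma 2.1.** *For $s>0$ and positive integers $\ell,\ell',q$,*
$$|\psi_{\ell+\ell'}(s)-\psi_\ell(s)\psi_{\ell'}(s)|\le2smq+\min\{16\alpha(q),\,4s\ell'\theta(q)\}.$$
*If $q\le\ell'$, the term $2smq$ may be replaced by $(1-|\psi_q(s)|^2)^{1/2}$. With $s=t/\sqrt{2m}$, twice these quantities bound $|\varphi_{\ell+\ell'}(t)-\varphi_\ell(t)\varphi_{\ell'}(t)|$.*

*Proof.* Write $S_{\ell+\ell'}-S_\ell=\Gamma+V$, where $\Gamma$ contains the first $\min(q,\ell')$ terms. We must bound the covariance of $e^{isS_\ell}$ and $e^{is\Gamma}e^{isV}$. Replacing $e^{is\Gamma}$ by 1 costs at most $2smq$. If $q\le\ell'$, replacing it by its mean costs at most its standard deviation. The remaining covariance is bounded by applying the definition of $\theta$, or (8) in the Appendix, to real and imaginary parts. ∎

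**Remark 2.1 (Fast decay of covariances).** Counts satisfy $\operatorname{Cov}(X_0,X_j)\ge-m^2$. A common bound $|\operatorname{Cov}(X_0,X_j)|\le Kj^{-\kappa}$ with $\kappa>1$ therefore gives $\sigma^2\ge m-O(m^{2-2/\kappa})$. This proves the floor when $\kappa>2$. Under the assumptions below, the covariances need not be summable.

**Remark 2.2 (A common rate is needed).** The stationary renewal sequence with gaps uniform on $\{N,N+1\}$ mixes geometrically, at a speed depending on $N$. It has $m=1/(N+\frac12)$ and $\sigma^2=m^3/4$.

## 3. Limit theory at low density

Both lower bounds are proved by contradiction. We show that a small long-run variance forces small fluctuations at every scale down to $1/m$, in the sense that
$$\gamma_n(t/\sqrt n)\le ct^2/2\qquad\text{for all } n\ge1/m\text{ and }\tau/2\le t\le\tau.\tag{2}$$
The first lemma says that this is impossible for rare counts when $c$ is appreciably less than 1.

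**Lemma 3.1.** *Fix $c\le1$ and $0<\tau\le1/4$. Consider count sequences, indexed by $i$, with finite long-run variances and means $m_i\to0$, all satisfying (2). Suppose there are integers $q_i$ such that $m_iq_i\to0$ and either $\alpha_i(q_i)\to0$ or $\theta_i(q_i)/m_i\to0$. Then $c\ge1-\tau^2/4$.*

*Proof.* We first show that the mean is not carried by very rare large values. If $|x|\ge8/\tau$, the average of $\cos tx$ over $t\in[\tau/2,\tau]$ is at most $1/2$. Hence (2) gives $\mathbb P(|G_n|\ge8/\tau)\le\tau^2\le1/16$.

Let $b_n$ be a median of $S_n$ and let $B=8\sqrt2/\tau$. By the symmetrisation inequality,
$$\mathbb P\big(|S_n-b_n|\ge B\sqrt{mn}\big)\le1/8,\qquad n\ge1/m .$$
Applying this to $S_{2n}$ and to its two halves gives $|b_{2n}-2b_n|\le4B\sqrt{mn}$. Since $\sigma^2<\infty$, we have $b_n/n\to m$. Summing over successive doublings yields $|b_n-mn|\le7B\sqrt{mn}$. Thus
$$\mathbb P\big(S_n\ge mn-8B\sqrt{mn}\big)\ge7/8,\qquad n\ge1/m.\tag{3}$$

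For fixed $x$, the variables $S_{\lceil x/m_i\rceil}$ have bounded means. Along a subsequence they converge in law, for every rational $x>0$, to counts $N(x)$. By Lemma 2.1 with $q=q_i$, the limit laws form a convolution semigroup. So $N(1)$ is compound Poisson [7, XII.2], with some Lévy measure $(\nu_k)_{k\ge1}$.

By (3), $\mathbb P(N(x)\ge x-9B\sqrt x)\ge7/8$ for all integers $x\ge1$. The law of large numbers gives $\sum k\nu_k\ge1$, and hence $\sum k^2\nu_k\ge1$. On the other hand, (2) at $t=\tau$ gives
$$2x\sum_k\nu_k\Big(1-\cos\frac{k\tau}{\sqrt{2x}}\Big)\le-\log(1-c\tau^2/2).$$
Let $x\to\infty$. By Fatou's lemma, $\tau^2/2\le-\log(1-c\tau^2/2)$, which implies the claim. ∎

### 3.1. Strong mixing

Let $\langle F\rangle_k$ be the average of $F(\ell)$ over the octave $O_k=\{2^k,\dots,2^{k+1}-1\}$. Define
$$\Psi_r(x)=\min(x^2,r^2),\qquad H_r(\ell)=\mathbb E\Psi_r(G_\ell),\qquad h_k(r)=\langle H_r\rangle_k,\qquad \bar h_k=h_k(k^{1/10}).$$
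These capped variances can hardly decrease as the scale grows.

**Proposition 3.2.** *Let $a$ be a rate with $\sum a(q)/q<\infty$. There is $K_0$, depending only on $a$, such that every count sequence with $m\le1/2$ and $\alpha\le a$ satisfies*
$$\bar h_{2K}\ge\min(\bar h_K,1)-C\big(Ka(\lfloor2^{K/4}\rfloor)+K^{-1/5}\big),\qquad K\ge K_0 .$$

The proof is in Appendix A.2. Applying a covariance inequality at each scale separately would multiply the mixing term by the square of the cap, and would miss the threshold. We treat $K$ scales at once, with a single covariance inequality in Hilbert space.

**Theorem 3.3 (Floor under strong mixing).** *Let $a$ be a rate with $\sum a(q)/q<\infty$, and let $\varepsilon\in(0,1)$. There is $m_0=m_0(a,\varepsilon)>0$ such that every count sequence with $\alpha\le a$ and $m\le m_0$ satisfies $\sigma^2\ge(1-\varepsilon)m$.*

*Proof.* Suppose that $\alpha\le a$, $m\le1/2$ and $\sigma^2<(1-\varepsilon)m$. Then $\limsup_k\bar h_k\le1-\varepsilon$. Iterate Proposition 3.2 along $K,2K,4K,\dots$. The total loss is at most
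$$C\sum_{j\ge K/2}a(\lfloor2^{j/4}\rfloor)+CK^{-1/5},$$
which tends to zero as $K\to\infty$. Hence $\bar h_K\le1-3\varepsilon/4$ for all $K\ge K_1(a,\varepsilon)$.

We now pass from octave averages to individual lengths. Fix $\tau=\varepsilon/4$ and an integer $p\ge1$. Let $n\in O_{K+p}$ and $R=K^{1/10}$. Choose $\ell\in O_K$ with $H_R(\ell)\le\bar h_K$, and write $n=J\ell+\ell'$ with $0\le\ell'<\ell$. For $K$ large and $t\in[\tau/2,\tau]$,
$$1-\cos(tz/\sqrt n)\le\frac{t^2}{2n}\min(z^2,R^22^K)\qquad\text{for all real }z.$$
So $J\gamma_\ell(t/\sqrt n)\le\bar h_Kt^2/2$. By Lemma A.1, also $\gamma_{\ell'}(t/\sqrt n)\le C2^{-p}t^2$. Apply Lemma 2.1 at most $J\le2^{p+1}$ times, with $q=\lfloor n^{1/4}\rfloor$. This gives
$$\gamma_n(t/\sqrt n)\le\big(1-\tfrac34\varepsilon+C2^{-p}\big)\frac{t^2}2+C2^p\big(n^{-1/4}+a(\lfloor n^{1/4}\rfloor)\big).$$

Choose $p$ large. Then (2) holds with $c=1-\varepsilon/2$ as soon as $m$ is below a level depending only on $a$ and $\varepsilon$. If such sequences existed with $m_i\to0$, Lemma 3.1 with $q_i=\lceil m_i^{-1/2}\rceil$ would give $\varepsilon/2\le\tau^2/4$, which is false. ∎

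### 3.2. Weak dependence

Here the error in Lemma 2.1 grows with the block length. At the critical rate, the first form of that lemma gives the same error at every scale, which is not summable. We use this crude bound to show that the deleted block fluctuates little. The second form of the lemma then gives summable errors.

**Theorem 3.4 (Floor under weak dependence).** *For every $\varepsilon\in(0,1)$ there is $\delta>0$ such that every count sequence with $m\le\delta$ and $\sup_qq\theta(q)\le\delta$ satisfies $\sigma^2\ge(1-\varepsilon)m$.*

*Proof.* Assume that $m\le\delta$, $\theta(q)\le\delta/q$ and $\sigma^2\le m$, with $\delta$ below a small absolute constant.

*Step 1: short blocks.* Apply Lemma 2.1 with $\ell=\ell'=\lfloor n/2\rfloor$ and $q=\lceil\sqrt{\delta\ell/m}\rceil$. If $n$ is odd, the last summand costs at most $t\sqrt{2m}$. We obtain
$$\varphi_n(t)\le\varphi_{\lfloor n/2\rfloor}(t)^2+Ct\sqrt{\delta n},\qquad n\ge2 .$$
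Suppose that $nt^2\le1$ and $\gamma_n(t)\le1/8$. We claim that
$$\gamma_{\lfloor2^{-j}n\rfloor}(t)\le2^{-j/2}/8\qquad\text{whenever }2^j\le n.\tag{4}$$
If (4) holds for $j$, then $\varphi_{\lfloor2^{-j-1}n\rfloor}(t)^2\ge1-2^{-j/2}/7$. Since $1-\sqrt{1-x}\le0.52x$ on $[0,1/7]$, it also holds for $j+1$.

*Step 2: a better factorisation.* Suppose in addition that $n=8\ell\ge1/m$. Put
$$\eta=\big(\delta^2/(mn)\big)^{1/10}\le\delta^{1/5}.$$
Choose $j$ with $\eta^4\le2^{-j}<2\eta^4$, and let $q=\lfloor2^{-j}n\rfloor$. Since $n\eta^4\ge\delta^{-1/5}\ge1$, we have $n\eta^4/2\le q\le\ell$. By (4), $\gamma_q(t)^{1/2}\le C\eta$. Also
$$t\ell\theta(q)/\sqrt m\le C\delta\eta^{-4}/\sqrt{mn}=C\eta .$$
Seven applications of the second form of Lemma 2.1 give $\varphi_n(t)\le\varphi_\ell(t)^8+C\eta\le e^{-8\gamma_\ell(t)}+C\eta$. Therefore
$$8\gamma_\ell(t)\le\gamma_n(t)+\gamma_n(t)^2+C\eta.\tag{5}$$

*Step 3: descent.* Fix $n_0\ge1/m$ and $0<u\le1/4$. Put
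$$n_j=8^jn_0,\qquad t_j=\frac{u}{3^j\sqrt{n_0}},\qquad w_j=\frac{2\gamma_{n_j}(t_j)}{n_jt_j^2}.$$
Then $n_jt_j^2=u^2(8/9)^j$ and $\limsup w_j\le\sigma^2/m\le1$. The inequality $|\sin3x|\le3|\sin x|$ gives $\gamma_\ell(3t)\le9\gamma_\ell(t)$. So whenever $j\ge1$ and $w_j\le2$, inequality (5) yields
$$w_{j-1}\le w_j+Cu^2(8/9)^j+C\delta^{1/5}u^{-2}(9/8)^j8^{-j/10}.$$
Both error series converge, because $8^{1/10}>9/8$. If $u^2+\delta^{1/5}u^{-2}$ is small, descending induction keeps $w_j\le2$ and gives
$$w_0\le\sigma^2/m+C(u^2+\delta^{1/5}u^{-2}).\tag{6}$$

*Step 4: conclusion.* If the theorem failed, there would be sequences with $\delta_i\to0$ and $\sigma_i^2<(1-\varepsilon)m_i$. Fix $\tau$ small in terms of $\varepsilon$. By (6), condition (2) holds with $c=1-\varepsilon/2$ for large $i$. Lemma 3.1 applies with $q_i=\lceil\sqrt{\delta_i}/m_i\rceil$ and gives a contradiction. ∎

## 4. Examples at the thresholds

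### 4.1. Strong mixing

We start from a Gaussian sequence whose spectral density changes very slowly near the origin, in the manner of [8, 11]. We round its partial sums to obtain a binary sequence. Rounding creates strong dependence at short distances, which we remove by shuffling within long blocks.

**Theorem 4.1.** *Let $a$ be a rate with $\sum a(q)/q=\infty$ and $\inf_qqa(q)>0$. Let $m\in(0,1)$ and $0\le\sigma_*^2\le m(1-m)$. There is a stationary $\{0,1\}$-valued sequence with mean $m$ such that $\alpha(q)\le a(q)$ for all $q\ge1$ and $\operatorname{Var}(S_n)/n\to\sigma_*^2$.*

*Proof.* Here constants may depend on $a$ and $m$. We may assume $a\le1$. Put $b=m(1-m)$, and fix $\delta\in(0,1/16]$ and a large integer $L$. Since $\sum_ka(4^k)=\infty$, we can choose numbers $\varepsilon_k$, $k\ge1$, with
$$0\le\varepsilon_k\le\delta a(4^{k+1}),\qquad\sum_k\varepsilon_k=\log(b/\sigma_*^2)\in[0,\infty].$$
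For $0<|\lambda|\le\pi$ set
$$B_k(\lambda)=2^{-k}\sum_{0\le j<2^k}e^{ij\lambda},\qquad u=\sum_k\varepsilon_kB_k,\qquad f=e^{-\operatorname{Re}u}.$$
Let $\xi$ be the centred Gaussian sequence with covariances $\int e^{ij\lambda}f(\lambda)\,d\lambda/2\pi$.

Let $V_0$ be uniform on $[0,1)$ and independent of $\xi$. Define
$$V_t-V_{t-1}=m+\sqrt b\,\xi_t,\qquad W_t=\inf_{j\ge0}\sup_{i\ge0}(V_{t-j-i}+j),\qquad\eta_t=\lfloor W_t\rfloor-\lfloor W_{t-1}\rfloor .$$
Appendix A.3 shows that the stationary sequence $W_t-V_t$ is finite and has exponential tails. By construction $0\le W_t-W_{t-1}\le1$, so $\eta$ is binary. It is stationary because $(V_t\bmod1,\xi_t)$ is.

Mark each integer independently with probability $1/L$. On each interval $(T,T']$ between consecutive marks, permute the values of $\eta$ uniformly, by sorting independent uniform labels attached to the sites. Call the result $X$.

The difference $S_n-(V_n-V_0)$ is bounded in $L^2$, uniformly in $n$. Indeed, shuffling affects the sum only through the two blocks at its ends. Hence $X$ has mean $m$, and $\operatorname{Var}(S_n)/n\to\sigma_*^2$ by Lemma A.3(i).

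Lemma A.4 gives, with constants independent of $L$ and $\delta$,
$$\alpha(q)\le C\delta a(q)+Ce^{-c\sqrt q}\quad(q\ge L^2),\qquad\limsup_{\delta\to0}\alpha(1)\le CL^{-1/8}.$$
Divergence of the series implies $a(L^2)\ge(\log L)^{-2}$ for infinitely many $L$. Choose such an $L$ so large that $CL^{-1/8}<a(L^2)$ and $Ce^{-c\sqrt q}\le a(q)/2$ for all $q\ge L^2$. Then choose $\delta$ small. We get $\alpha(q)\le a(q)$ for $q\ge L^2$, and $\alpha(q)\le\alpha(1)\le a(L^2)\le a(q)$ for smaller $q$. ∎

### 4.2. Weak dependence

The discrete sine process of density $\mu\in(0,1]$ is the binary sequence $\eta$ such that $\mathbb P(\eta_i=1,\ i\in I)=\det(K(i,j))_{i,j\in I}$ for finite $I$, where
$$K(i,j)=\frac{\sin\pi\mu(i-j)}{\pi(i-j)},\qquad K(i,i)=\mu .$$
The operator $K$ is an orthogonal projection on $\ell^2(\mathbb Z)$.

We use two standard facts about a determinantal measure whose kernel $K$ is a positive contraction [14, 17].

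* Given $\eta_i=1$, respectively $\eta_i=0$, the other coordinates are determinantal, with the positive contraction kernels
$$K-\frac{K(\cdot,i)K(i,\cdot)}{K(i,i)},\qquad\text{respectively}\qquad K+\frac{K(\cdot,i)K(i,\cdot)}{1-K(i,i)}.$$
In particular, the conditional kernel has expectation $K$.
* The measure is negatively associated. So $\mathbb E(h\mid\eta_i=1)\le\mathbb E(h\mid\eta_i=0)$ for every increasing function $h$ of finitely many other coordinates.

The one-sided estimate (7) below is an idea of Bufetov, Qiu and Shamov [3]. The martingale comparison in Step 3 is in the spirit of Pemantle and Peres [16]. By itself, (7) would only give the rate $q^{-1/2}$. We reach $q^{-1}$ by using it on both sides of a bilinear form.

**Theorem 4.2.** *There is an absolute constant $A_0$ such that the discrete sine process of any density satisfies $\theta(q)\le A_0/q$ for all $q\ge1$. Moreover, for $m\in(0,1)$ and $0\le\sigma_*^2\le m(1-m)$, there is a stationary $\{0,1\}$-valued sequence with mean $m$ and $\theta(q)\le A_0/q$, whose series of covariances converges absolutely to $\sigma_*^2$.*

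*Proof. Step 1: a bilinear bound.* Let $B\subset(-\infty,0]$ be finite. Let $K^\eta$ be the conditional kernel on $B^c$ given $\eta_B$, and let $D=K^\eta-K$ on $B^c$. Put $H=\mathbf 1_{(-\infty,0]}K$. For a real vector $x$ supported in $[1,\infty)$, we have $\|K^\eta x\|^2\le\langle K^\eta x,x\rangle$, and the right side has mean $\|Kx\|^2$. Hence
$$\mathbb E\|Dx\|^2\le\|Kx\|^2-\|\mathbf 1_{B^c}Kx\|^2\le\|Hx\|^2.\tag{7}$$
Write $N(x)=(\|x\|\,\|Hx\|)^{1/2}$. Since $D$ is symmetric, any two such vectors satisfy
$$\|\langle Dx,y\rangle\|_{L^2}\le\min(\|Hx\|\|y\|,\|x\|\|Hy\|)\le N(x)N(y).$$

*Step 2: one site.* Fix $j\ge1$. For integers $1\le w\le\max(1,j/2)$ define
$$u_w(t)=\frac{\cos(\pi\mu(t-j))\,\mathbf 1\{|t-j|<w\}}{\sum_{|r|<w}\cos^2(\pi\mu r)} .$$
Then $u_1$ is the unit vector at $j$. Since $\cos^2x+\cos^22x\ge7/16$, the denominator is at least $w/C$. Thus $\|u_w\|\le Cw^{-1/2}$ and $\|u_w\|_{\ell^1}\le C$.

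The addition formula and the symmetry of $u_w$ about $j$ give
$$\sum_tu_w(t)\sin\pi\mu(t-i)=\sin\pi\mu(j-i).$$
Therefore, for $i\le0$,
$$|Ku_w(i)-K(i,j)|\le\sum_t|u_w(t)|\,\Big|\frac1{t-i}-\frac1{j-i}\Big|\le\frac{Cw}{(j-i)^2}.$$
It follows that $\|H(u_w-u_1)\|\le Cwj^{-3/2}$. Also $\|Hu_1\|\le Cj^{-1/2}$.

Let $w_*$ be the largest admissible power of two, and write
$$u_1=u_{w_*}+\sum_{w=2^k<w_*}(u_w-u_{2w}).$$
We have $N(u_{w_*})\le Cj^{-1/2}$ and $N(u_w-u_{2w})\le Cw^{1/4}j^{-3/4}$. These values sum to at most $Cj^{-1/2}$. Expanding $\langle Du_1,u_1\rangle$ and using Step 1, we obtain
$$\|\mathbb E(\eta_j\mid\eta_B)-\mu\|_{L^2}\le C/j .$$

*Step 3: Lipschitz functions.* Let $g=g(\eta_{j_1},\dots,\eta_{j_v})$, with $\operatorname{Lip}g\le1$ and all $j_k\ge q$. Put $M=\sum_k\eta_{j_k}$. Both $M+g$ and $M-g$ are increasing.

Reveal the sites of $B$ one at a time. By negative association of the current conditional measure,
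$$|\mathbb E(g\mid\eta_i=1)-\mathbb E(g\mid\eta_i=0)|\le|\mathbb E(M\mid\eta_i=1)-\mathbb E(M\mid\eta_i=0)|$$
under that measure. So each increment of the Doob martingale of $g$ is bounded in absolute value by the corresponding increment for $M$. By Step 2,
$$\operatorname{Var}\mathbb E(g\mid\eta_B)\le\operatorname{Var}\mathbb E(M\mid\eta_B)\le(Cv/q)^2 .$$
This proves $\theta(q)\le A_0/q$.

*Step 4: thinning.* Take $p=1-\sigma_*^2/m\in[m,1]$ and $\mu=m/p$. Keep each point of $\eta$ independently with probability $p$. Averaging over the coins increases neither sup norms nor Lipschitz constants, so the bound on $\theta$ persists. The mean is $m$, and the covariance at lag $j\ne0$ is $-p^2K(0,j)^2$. Since $\sum_jK(0,j)^2=\mu$, the covariances sum to $m-p^2\mu=\sigma_*^2$. ∎

A simpler example shows that the constant 1 is already lost at any multiple of $1/q$.

**Proposition 4.3.** *Let $a$ be a rate and $A\in(0,1]$. If $Qa(Q)\ge A$ for infinitely many $Q$, there are binary count sequences with $\theta\le a$, arbitrarily small mean, and $\sigma^2\le(1-A/4)m$.*

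*Proof.* For such a $Q$, let $e_t$ be independent Bernoulli variables with parameter $p=A/(2Q)$. Set $X_t=e_t\prod_{j=1}^{Q-1}(1-e_{t-j})$. Then $p/2\le m\le p$. We have $\theta(q)=0$ for $q\ge Q$, and (1) gives $\theta(q)\le a(Q)\le a(q)$ for $q<Q$. Finally, $X_0X_j=0$ for $0<|j|<Q$. Hence $\sigma^2=m-(2Q-1)m^2\le(1-A/4)m$. ∎

## 5. Statistical applications

### 5.1. The floor constant

Define
$$F_\alpha(a)=\lim_{m_0\downarrow0}\ \inf\{\sigma^2/m:\ X\text{ is a count sequence with }\alpha\le a\text{ and }m\le m_0\},$$
and define $F_\theta(a)$ in the same way. Independent Bernoulli variables show that both constants are at most 1.

**Corollary 5.1.** *Let $a$ be a rate.*

1. *If $\sum a(q)/q<\infty$, then $F_\alpha(a)=1$. If the series diverges and $\inf qa(q)>0$, then $F_\alpha(a)=0$.*
2. *$F_\theta(a)=1$ if and only if $qa(q)\to0$.*
3. *There is $A_c\in(0,\infty)$ such that $0<F_\theta(A/q)<1$ for $0<A<A_c$, and $F_\theta(A/q)=0$ for $A>A_c$. Moreover $F_\theta(A/q)\to1$ as $A\to0$.*

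*Proof.* Part 1 combines Theorems 3.3 and 4.1. If $qa(q)\to0$, then $\sup_qq\min(2m,a(q))\to0$ as $m\to0$. So part 2 follows from (1), Theorem 3.4 and Proposition 4.3. Part 3 follows from the same results, Theorem 4.2 and monotonicity in $A$. ∎

### 5.2. Admissible Taylor exponents

Let $c,\beta>0$. Say that the law $(c,\beta)$ *occurs at low density* in a class if, for every sufficiently small $m$, some member has mean $m$ and $\sigma^2=cm^\beta$.

**Corollary 5.2.** *Consider the count sequences with $\alpha\le a$, where $\sum a(q)/q<\infty$, or those with $\theta\le a$, where $qa(q)\to0$. The law $(c,\beta)$ occurs at low density if and only if $\beta<1$, or $\beta=1$ and $c\ge1$. Under the dependence bounds of Theorem 4.1 or Theorem 4.2, every law $(c,\beta)$ occurs at low density.*

*Proof.* Independent Poisson or negative binomial counts realise any variance $cm^\beta\ge m$. In the remaining cases, $cm^{\beta-1}$ tends to a limit below 1. Such laws are excluded when the floor constant is 1, and are realised by Theorems 4.1 and 4.2. ∎

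**Remark 5.1 (Comparing the two laws).** The dependence rates in the dynamic limit theorems of [6] satisfy the conditions for the floor. If they hold with common constants across count populations, then $\sigma^2\ne0$ is automatic at low density. A dynamic exponent above 1 that persists as $m\to0$ rules out such common constants. The binary examples of Section 4 all have marginal variance $m(1-m)$, so the static law does not distinguish them.

## Conclusions

For rare counts with a common dependence rate, the dynamic Taylor's law inherits the Poisson floor of the static law well beyond the polynomial rates under which it was introduced. The threshold is the convergence of $\sum a(q)/q$ for strong mixing, among rates with $\inf qa(q)>0$. For $\theta$-weak dependence it is the condition $qa(q)\to0$.

**Remark (Open points).** We have not determined $A_c$, or the behaviour at $A=A_c$. Our proofs also give no explicit speed for the term $o(1)$ in the floor.

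## Appendix A. Technical tools

### A.1. Covariance inequalities

Let $U,V$ be bounded random variables, measurable with respect to two $\sigma$-fields with mixing coefficient $\alpha$. If they are real, the classical bound is
$$|\operatorname{Cov}(U,V)|\le4\alpha\|U\|_\infty\|V\|_\infty.\tag{8}$$
If they take values in a separable Hilbert space, Dehling and Philipp [5] proved that
$$|\mathbb E\langle U,V\rangle-\langle\mathbb EU,\mathbb EV\rangle|\le C\alpha\|U\|_\infty\|V\|_\infty,\tag{9}$$
with $C$ independent of the dimension.

The mixing coefficients of a pair of independent sequences are at most the sums of their coefficients [2]. In particular $\alpha_Y\le2\alpha_X$. For a Gaussian sequence, $\alpha(q)$ is at most the largest correlation between linear combinations of past and future variables at distance $q$ [12].

### A.2. Capped second moments

**Lemma A.1.** *For $k\ge1$ and $n\le2^{k+3}$, we have $\mathbb E\min(Z_n^2,r^22^k)\le C2^kh_k(r)$.*

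*Proof.* Let $N(n)=\|\min(|Z_n|,r2^{k/2})\|_{L^2}$. By stationarity, $N$ is subadditive and $N(n)\le N(j+n)+N(j)$. For $j\in O_k$ we have $N(j)^2\le2^{k+1}H_r(j)$. If $n\le2^{k-1}$, averaging over $2^k\le j<3\cdot2^{k-1}$ proves the claim. Any $n\le2^{k+3}$ is a sum of at most 16 such lengths. ∎

Let $\chi_r$ be the odd function equal to $\min(u,r,(3r-u)_+)$ for $u\ge0$. Let $g_r$ be the even function that is 0 on $[0,r/4]$, is 1 on $[r/3,\infty)$, and is linear in between. Put
$$J_r(u,v)=\chi_r(u)\chi_r(v)-27g_r(u)\Psi_r(v)-27\Psi_r(u)g_r(v).$$

**Lemma A.2.** *For all real $u,v$,*
$$\Psi_r\Big(\frac{u+v}{\sqrt2}\Big)\ge\frac{\Psi_r(u)+\Psi_r(v)}2+J_r(u,v)+\frac{r^2}9\mathbf 1\{\max(|u|,|v|)>2r\}.$$

*Proof.* Assume $|v|\le|u|$. If $|v|\ge r/3$, then $J_r\le-5r^2$ and the right side is negative.

If $|v|<r/3$ and $|u|\le2r$, then $|\chi_r(u)+v|\le\min(|u+v|,\sqrt2r)$. The left side is thus at least
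$$\tfrac12(\chi_r(u)+v)^2=\tfrac12(\Psi_r(u)+\Psi_r(v))+\chi_r(u)\chi_r(v).$$

If $|v|<r/3$ and $|u|>2r$, the left side is $r^2$. The right side is at most $r^2(\frac12+\frac1{18}+\frac13+\frac19)=r^2$. ∎

*Proof of Proposition 3.2.* Put $R=K^{1/10}$, $q=\lfloor2^{K/4}\rfloor$ and $\epsilon=a(q)+K^{-2}$. Monotonicity and summability give $a(q)\log q\to0$, so $K\epsilon\le1$ for large $K$. Write $\Psi=\Psi_R$ and $h_k=h_k(R)$. Since $\bar h_{2K}\ge h_{2K}$, we may assume $h_{2K}<1$.

Let $k_0$ be the last $k\in[K,2K)$ with $h_k\ge1$, or $K$ if there is none. Then $h_{k_0}\ge\min(\bar h_K,1)$. Lemma A.1, applied with $k_0<k\le2K$, gives an absolute constant $C_0$ such that
$$H_R(\ell)\le C_0\qquad\text{for }2^{k_0}\le\ell\le2^{2K+2}.\tag{10}$$
It suffices to prove $h_{2K}\ge h_{k_0}-C(K\epsilon+R^{-2})$.

Write
$$U_\ell=(Z_0-Z_{-\ell})/\sqrt\ell,\qquad V_\ell=(Z_\ell-Z_0)/\sqrt\ell .$$
We shall use two small modifications. One sets $Y_1,\dots,Y_q$ to zero, which creates a gap for (8) and (9). The other replaces a length $2\ell+1$ by $2\ell$. All functions below have sup norms and Lipschitz constants bounded by a fixed power of $K$, in terms of sums normalised by at least $2^{K/2}$; see also (12). Since $\mathbb E|Y_0|\le1$, each modification changes expectations by $O(K^C2^{-K/4})$. We absorb these errors into $\epsilon$.

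*Step 1: large block sums are rare.* Put
$$P(x)=\sum_{k=k_0}^{2K}\big\langle\mathbb P(|G_\ell|>x)\big\rangle_k .$$
Let $1\le r\le R$, and take expectations in Lemma A.2 at $(U_\ell,V_\ell)$. By symmetry $\mathbb E\chi_r(U_\ell)=0$. So (8) and (10) give
$$H_r(2\ell)\ge H_r(\ell)+\tfrac19r^2\,\mathbb P(|G_\ell|>2r)-C\,\mathbb P(|G_\ell|>r/4)-Cr^2\epsilon .$$
Average over $O_k$ and sum over $k$. The terms in $H_r$ telescope, and we get
$$P(2r)\le Cr^{-2}\big(1+P(r/4)\big)+CK\epsilon .$$
Use this for $r=R/8,R/8^2,\dots,R/8^6$, and finish with the trivial bound $P\le K+1\le2R^{10}$. The result is
$$P(R/4)\le C(R^{-2}+K\epsilon)\le C.\tag{11}$$

*Step 2: local energies.* For $k_0\le k\le2K$ and $s\in\mathbb Z$ define
$$E_k^\pm(s)=\frac1K\sum_{j=k}^{2K}2^{-j}\sum_{i\in O_j}\Psi\Big(\frac{Z_{s\pm i}-Z_s}{2^{j/2}}\Big).$$
Compare the sums at $s$ and $s'$ by matching their far endpoints. At each scale, at most $|s-s'|$ terms of each sum are unmatched. Since $\Psi$ is $2R$-Lipschitz,
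$$|E_k^\pm(s)-E_k^\pm(s')|\le\frac CK\Big(R^2\frac{|s-s'|}{2^k}+R\frac{|Z_s-Z_{s'}|}{2^{k/2}}\Big).\tag{12}$$

Let $\Lambda=4C_0+2$ and $\mathcal B=\{\max_\pm E^\pm_{k_0}(0)>\Lambda-1\}$. We claim that
$$\mathbb P(\mathcal B)\le CR^4/K.\tag{13}$$
Write $E_{k_0}^+(0)=K^{-1}\sum_je_j$, where $e_j\in[0,R^2]$ is the average at scale $j$. By (10), the mean of $E_{k_0}^+(0)$ is at most $4C_0$.

Let $j'\ge j+3$ and $n\in O_{j+2}$. Replacing each $Z_i$ by $Z_i-Z_n$ in $e_{j'}$ changes it by at most
$$R^2\mathbf 1\{|G_n|>R\}+CR^22^{(j-j')/2}.$$
The modified variable is separated from $e_j$ by a gap of at least $q$. Apply (8) and average over $n$:
$$|\operatorname{Cov}(e_j,e_{j'})|\le CR^4\Big(\epsilon+\big\langle\mathbb P(|G_n|>R)\big\rangle_{j+2}+2^{(j-j')/2}\Big).$$
Each pair with $|j-j'|\le2$ contributes at most $R^4$. Using (11), we find $\operatorname{Var}E_{k_0}^+(0)\le CR^4/K$. The same holds for $E^-_{k_0}(0)$, and Chebyshev's inequality gives (13).

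*Step 3: a weighted inequality.* Let $\kappa(x)=\min(1,(\Lambda+1-x)_+)$ and
$$c_k(s)=\kappa(E_k^-(s))\,\kappa(E_k^+(s)).$$
These weights are nondecreasing in $k$. Fix $k<2K$ and $\ell\in O_k$. Write $c_-,c_\circ,c_+$ for $c_k(-\ell),c_k(0),c_k(\ell)$, and $U,V$ for $U_\ell,V_\ell$.

Put $\omega=CR^2K^{-1}\mathbf 1_{\mathcal B}$. By (12), $|U|\le3R$ implies $|c_--c_\circ|\le\omega$; outside $\mathcal B$, both weights then equal 1. Likewise $|V|\le3R$ implies $|c_+-c_\circ|\le\omega$. We claim that
$$(c_-\wedge c_+)\Psi\Big(\frac{U+V}{\sqrt2}\Big)+R^2\omega\ \ge\ \frac{c_-\wedge c_\circ}2\Psi(U)+\frac{c_\circ\wedge c_+}2\Psi(V)+c_\circ J_R(U,V).\tag{14}$$
By symmetry assume $|V|\le|U|$. There are three cases.

* If $|U|\le3R$, then $c_-\wedge c_+\ge c_\circ-\omega$, and we multiply Lemma A.2 by $c_\circ$.
* If $|U|>3R$ and $|V|<R/3$, the left side is at least $(c_-\wedge c_\circ)R^2$. The right side is at most half of this, because $J_R\le-27\Psi(V)$.
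* If $|U|>3R$ and $|V|\ge R/3$, then $J_R\le-27R^2$, and the right side is nonpositive.

Set
$$\Phi_k=\big\langle\mathbb E[(c_k(0)\wedge c_k(\ell))\Psi(G_\ell)]\big\rangle_k .$$
Then $\Phi_{2K}\le h_{2K}$ and $\Phi_{k_0}\ge h_{k_0}-2R^2\mathbb P(\mathcal B)$. Take expectations in (14) and average over $O_k$. By stationarity, the first two terms on the right give $\Phi_k$. Since $c_{k+1}\ge c_k$, the first term on the left gives at most $\Phi_{k+1}+\epsilon$. Summing over $k$,
$$h_{2K}\ge h_{k_0}-CR^4\mathbb P(\mathcal B)-CK\epsilon+\sum_{k=k_0}^{2K-1}\big\langle\mathbb E[c_k(0)J_R(U_\ell,V_\ell)]\big\rangle_k.\tag{15}$$

*Step 4: all scales at once.* Consider the Hilbert space of arrays indexed by $k_0\le k<2K$ and $\ell\in O_k$, with squared norm $\sum_k\langle x_{k,\ell}^2\rangle_k$. Each function $u\in\{\chi_R,\ Rg_R,\ \Psi/R\}$ satisfies $u^2\le16\Psi$.

The array $\big(\kappa(E_k^+(0))\,u(V_\ell)\big)_{k,\ell}$ has squared norm at most $16(\Lambda+1)K$ on every path. Indeed, if $k_*$ is the first index with nonzero weight, its squared norm is at most $16KE^+_{k_*}(0)$. The same bound holds for the array $\big(\kappa(E_k^-(0))\,u(U_\ell)\big)_{k,\ell}$, which depends only on the past.

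The last sum in (15) is a linear combination of three expected inner products of such arrays. Create the gap and apply (9). Each expected inner product may then be replaced by the inner product of the means, at a cost $CK\epsilon$.

For the term $\chi_R\chi_R$ the means vanish, because $Y$ and $-Y$ have the same law and the weights are even. By (10), the other two terms are at most $CP(R/4)$ in absolute value. Now (11), (13) and (15) give
$$h_{2K}\ge h_{k_0}-C\big(R^8/K+K\epsilon+R^{-2}\big).$$
Since $R^8/K=R^{-2}=K^{-1/5}$, the proof is complete. ∎

### A.3. Dependence properties of the shuffled sequence

We use the notation from the proof of Theorem 4.1. Constants may depend on $a$ and $m$, but not on $L$, $\delta$ or $(\varepsilon_k)$. Integrals are taken over $[-\pi,\pi]$ against $d\lambda/2\pi$.

**Lemma A.3.** *Let $\Xi_\ell=\xi_1+\dots+\xi_\ell$, and let $\omega_\ell^2$ be its conditional variance given $(\xi_t)_{t\notin[1,\ell]}$.*

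*(i) $\operatorname{Var}\Xi_\ell\le2\ell$, and $\operatorname{Var}\Xi_\ell/\ell\to\sigma_*^2/b$.*

*(ii) $\alpha_\xi(q)\le C\delta a(4q)$.*

*(iii) $\omega_\ell^2\ge c\sqrt\ell$. For fixed $\ell$, both $\omega_\ell^2$ and $\operatorname{Var}\Xi_\ell$ tend to $\ell$ as $\delta\to0$.*

*Proof.* The bounds $|B_k-1|\le2^{k-1}|\lambda|$ and $|B_k|\le\pi/(2^k|\lambda|)$ give
$$\sum_k\big|B_k(\lambda)-\mathbf 1\{2^k|\lambda|\le1\}\big|\le8.\tag{16}$$
Consequently
$$e^{-8\delta}\min(1,|\lambda|^{2\delta})\le f(\lambda)\le e^{8\delta}\le2.\tag{17}$$
Also $f(\lambda)\to\sigma_*^2/b$ as $\lambda\to0$. This follows from dominated convergence if $\sum\varepsilon_k<\infty$, and from (16) otherwise. Fejér's theorem gives (i).

For (ii) we use the argument of [8]. The function $e^{-u}$ has only nonnegative frequencies, being the bounded pointwise limit of the exponentials of the partial sums. Moreover $f=e^{-u}e^{i\operatorname{Im}u}$. Let $F$ and $G$ be trigonometric polynomials with frequencies at least $q$ and at most 0, respectively. For any trigonometric polynomial $P$ of degree less than $q$,
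$$\int F\bar Gf=\int F\bar Ge^{-u}\big(e^{i\operatorname{Im}u}-P\big).$$
By the Cauchy–Schwarz inequality, $\alpha_\xi(q)\le\|e^{i\operatorname{Im}u}-P\|_\infty$.

Let $4^K\le q<4^{K+1}$ and $u_K=\sum_{k\le K}\varepsilon_kB_k$. By (16), $|\operatorname{Im}(u-u_K)|\le8\delta a(4q)$ and $|\operatorname{Im}u_K|\le8\delta\le1$. Take $P=\sum_{j\le2^K}(i\operatorname{Im}u_K)^j/j!$. Its degree is less than $q$, and it differs from $e^{i\operatorname{Im}u_K}$ by at most
$$8\delta/(2^K+1)!\le C\delta/q\le C\delta a(4q).$$

For (iii), let $D(\lambda)=\sum_{t=1}^\ell e^{it\lambda}$. If $P$ has no frequency in $[1,\ell]$, then $\ell=\int(D-P)\bar D$. The Cauchy–Schwarz inequality gives
$$\omega_\ell^2\ge\ell^2\Big/\int|D|^2/f .$$
By (17), $1/f\le C|\lambda|^{-1/2}$, so the integral is at most $C\ell^{3/2}$. As $\delta\to0$, both this integral and $\int|D|^2f$ tend to $\ell$, by (17) and dominated convergence. ∎

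*Localisation of $W$.* For an integer $d\ge1$, consider the event
$$|V_t-V_{t-r}-mr|\le\tfrac b{10}\max(r,d)\quad\text{for all }r\ge0.\tag{18}$$
By Lemma A.3(i) and Gaussian tail bounds, it fails with probability at most $Ce^{-cd}$.

On (18), the quantity $V_{t-j-i}+j-V_t$ differs from $(1-m)j-mi$ by at most $\frac b{10}\max(i+j,d)$. For $j\le d$, every $i>d$ therefore gives a smaller value than $i=0$. For $j>d$, the value at $i=0$ exceeds the supremum at $j=0$. So on (18) we may restrict both $i$ and $j$ to $[0,d]$ in the definition of $W_t$, and $|W_t-V_t|\le d$. This proves that $W_t-V_t$ has exponential tails.

Fix a time $T'$, and apply this at each $t\ge T'$ with $d+\lfloor(t-T')/2\rfloor$ in place of $d$. We obtain:

**(L)** Outside an event of probability $Ce^{-cd}$, the variables $\lfloor W_t\rfloor-\lfloor V_{T'-2d}\rfloor$, $t\ge T'$, equal fixed functions of $V_{T'-2d}\bmod1$ and $(\xi_r)_{r>T'-2d}$.

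In the other direction, $(\eta_t)_{t\le T}$ and $\lfloor W_T\rfloor-\lfloor V_T\rfloor$ are always functions of $V_T\bmod1$ and $(\xi_r)_{r\le T}$. The phase $V_T\bmod 1$ is uniform and independent of $\xi$.

**Lemma A.4.** *For large $L$, we have $\alpha_X(q)\le C\delta a(q)+Ce^{-c\sqrt q}$ when $q\ge L^2$, and $\limsup_{\delta\to0}\alpha_X(1)\le CL^{-1/8}$.*

*Proof.* We use repeatedly that changing a joint law by $x$ in total variation changes its mixing coefficient by at most $3x$.

*Large gaps.* Let $d=\lfloor q/10\rfloor$, and apply (L) with $T'=q-d$. Both $[0,d]$ and $[q-d,q-1]$ contain a mark, except with probability at most $2e^{-d/L}\le Ce^{-c\sqrt q}$. Outside these exceptional events:

* $(X_t)_{t\le0}$ is a function of $(\xi_t)_{t\le d}$, $V_d\bmod1$, and the marks and labels at sites up to $d$;
* $(X_t)_{t\ge q}$ is a function of $(\xi_t)_{t>q-3d}$, $V_{q-3d}\bmod1$, and the marks and labels at sites from $q-d$ on.

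Given all the other listed variables, the second phase has a wrapped normal law. Its variance parameter is at least $c\sqrt q$, by Lemma A.3(iii). Its Fourier series shows that it is within $Ce^{-c\sqrt q}$ of the uniform law in total variation. Replace it by an independent uniform variable. The two sides are then linked only through $\xi$, across a gap of at least $q/2$. Lemma A.3(ii) gives the first bound.

*Unit gap.* Let $T\le0<T'$ be the consecutive marks around the origin. They are independent, and $T'\ge\sqrt L$ except with probability at most $L^{-1/2}$. Condition on such values of $T$ and $T'$. Put
$$\ell=T'-T,\quad d=\lceil L^{1/8}\rceil,\quad T''=T'-2d>0,\quad\zeta_-=V_T\bmod1,\quad\zeta_+=V_{T''}\bmod1 .$$
Let $\mathcal O$ be the $\sigma$-field generated by $\zeta_-$ and $(\xi_t)_{t\notin(T,T'']}$. Let $D=\zeta_-+V_{T''}-V_T$, whose fractional part is $\zeta_+$.

The number of ones in $(T,T']$ is $\lfloor D\rfloor+\Delta$, where
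$$\Delta=(\lfloor W_{T'}\rfloor-\lfloor V_{T''}\rfloor)-(\lfloor W_T\rfloor-\lfloor V_T\rfloor).$$
By (L) and (18), outside an event of probability $Ce^{-cd}$, the variable $\Delta$ equals a function of $(\mathcal O,\zeta_+)$ bounded by $6d$ in absolute value.

Let $\delta\to0$. By Lemma A.3(iii), the conditional law of $D$ given $\mathcal O$ approaches the normal law with mean $\zeta_-+m(\ell-2d)$ and variance $b(\ell-2d)$, in expected total variation. By the local limit theorem, this normal law is within $Cd/\sqrt\ell$ of the law of $N+U$, where $N$ is binomial $(\ell,m)$ and $U$ is an independent uniform variable on $[0,1)$. Shifting $N$ by an integer of size at most $6d$ costs another $Cd/\sqrt\ell$.

Thus, up to an error $CL^{-1/8}+o(1)$ in total variation, we may assume that $\mathcal O$, $\zeta_+$ and the number of ones in $(T,T']$ are independent, with $\zeta_+$ uniform and the number of ones binomial. After shuffling, the block $(T,T']$ is then filled with independent Bernoulli variables.

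Average over $(T,T')$, using dominated convergence for the term $o(1)$. Define the modified future to be zero when $T'<\sqrt L$. In the modified model, the past depends on $(\xi_t)_{t\le0}$ and the future on $(\xi_t)_{t\ge1}$. The remaining variables on the two sides are independent of each other and of $\xi$. The mixing coefficient of this model is at most $\alpha_\xi(1)\le C\delta$, which proves the second bound. ∎
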